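\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\title{\bf Counting signal decompositions on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the ways of writing a piecewise constant function on the circle as a sum of indicator functions of disks, identifying disks that have the same trace on the circle. K\"ose and Liberzon counted the robust decompositions, which exist when all jumps have size one, assuming that the minimum of the function is large enough. We remove this assumption. For jumps of arbitrary size we give an exact formula for the number of decompositions that maximize the degrees of freedom and use a prescribed number of disks. We prove that these numbers are within a factor $5m^{10}$ of a log-concave sequence, where $2m$ is the total variation of the function. Combined with a recent approximation scheme for contingency tables, this gives randomized algorithms that approximate each number, and generate such a decomposition almost uniformly, in time polynomial in $m$ and the input length.
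\end{abstract}

\section{Introduction}

Picture a receiver that travels once around a circular track and records, at every position, how many transmitters it can hear. Each transmitter is audible in a closed disk, so it typically adds to the record the indicator function of an arc or of the whole track. The record $f$ shows where arcs begin and end, but not which beginning belongs to which end. It can therefore be explained by many configurations, and these need not contain the same number of transmitters.

This raises three questions. How many configurations explain a given record? How are they distributed according to the number of transmitters? Can we draw one at random, with a prescribed number of transmitters, without listing them all?

The model is due to K\"ose and Liberzon~\cite{KL}. They singled out the decompositions that maximize a number of degrees of freedom, which we call \emph{maximal}, and among them the \emph{robust} ones. Every maximal decomposition has $m=\bar f^*-\bar f_*+\tau$ proper arcs, where $\bar f^*$ and $\bar f_*$ are the extreme values of $f$ and $\tau$ counts the surplus components of its upper excursion sets. This number is the Euler integral of Baryshnikov and Ghrist~\cite{BG}. The counting theorem \cite[Proposition~6.3]{KL} states that there are $m!$ robust decompositions if one exists and $\bar f_*\ge\tau$. For larger jumps, still with $\bar f_*\ge\tau$, that paper notes a reformulation in terms of bipartite graphs. The case $\bar f_*<\tau$ is left open there.

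The corresponding problem on an interval was identified with Kostant's partition function by Ashley et al.~\cite{ABCDG}. On the circle it becomes the problem of counting contingency tables with one additional linear constraint. Without that constraint, there are capacity bounds~\cite{BLP}, extended to totally unimodular systems in~\cite{LM}. There are also recent polynomial-time algorithms for sampling~\cite{OA1} and for approximate counting, the latter allowing bounds~\cite{OA2} or log-concave weights~\cite{CL} on individual entries. The additional constraint destroys total unimodularity (Example~\ref{x-euler}), so these results do not apply directly. One can try to enforce it with exponential weights, but one must then show that the weighted distribution does not skip over the desired value. Proving this is the main task of the present paper.

Our contributions are organized as follows. Section~\ref{s-tables} encodes decompositions as tables. In Section~\ref{s-exact} we show that whenever a robust decomposition exists, the number of robust decompositions is
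\[
\sum_{j=0}^{\bar f_*}(-1)^j\binom mj\prod_{s=\bar f_*+1}^{\bar f^*}(s-j)^{\tau_s+1},
\]
where $\tau_s+1$ is the number of components of $\{f\ge s\}$ (Theorem~\ref{t-robust}). We then count the maximal decompositions of an arbitrary $f$ by their number of signals (Theorem~\ref{t-exact}). The tools in that section are classical: the rook factorization of Goldman, Joichi and White~\cite{GJW}, which is closely related to the enumeration of juggling patterns~\cite{BEGW}, and the cycle index of the symmetric group. Section~\ref{s-compare} adapts the transport argument of~\cite{OA1} to weighted cells. In Section~\ref{s-shape} we combine it with the geometry of the circle to obtain an inequality that is uniform in the weight (Proposition~\ref{p-noskip}), and deduce log-concavity up to a factor $5m^{10}$ (Theorem~\ref{t-shape}). In Section~\ref{s-generate} we use this and the algorithm of~\cite{OA2} to count approximately and to generate maximal decompositions of every $f$ (Theorem~\ref{t-algorithm}). The running time is polynomial in $m$; we do not obtain a bound polynomial in $\log m$.

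\section{Decompositions and tables}\label{s-tables}

Let $f:S^1\to\N=\{0,1,\dots\}$ be piecewise constant with finitely many discontinuities. We identify functions that differ at finitely many points, and use the representative whose value at each point is the larger of its one-sided limits. Its minimum and maximum are $\bar f_*$ and $\bar f^*$. We assume throughout that $f$ is not constant, the constant case being trivial. For $\bar f_*<s\le\bar f^*$, let $\tau_s+1$ be the number of components of $\{f\ge s\}$, and put
\[
\tau:=\sum_s\tau_s,\qquad m:=\bar f^*-\bar f_*+\tau .
\]
The circle is oriented counterclockwise. An \emph{arc} is closed and has two distinct endpoints.

\begin{Definition}
A \emph{maximal decomposition} of $f$ is a finite multiset of arcs and copies of $S^1$, called \emph{signals}, whose indicator functions add up to $f$, and in which no arc begins where another ends. It is \emph{robust} if no two of its arcs share an endpoint. We write $D_n$ for the number of maximal decompositions with $n$ signals, and $D:=\sum_nD_n$.
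\end{Definition}

By \cite[Lemma~4.2 and Propositions~3.2, 5.2]{KL}, these are exactly the traces on $S^1$ of the families of disks that maximize the degrees of freedom, or are robust, in the sense of that paper. As in the count given there, disks missing $S^1$ are discarded, and neither the order of the disks nor the choice of a disk with a given trace matters.

Let $V^+$ and $V^-$ be the sets of points where $f$ jumps up and down, let $V:=V^+\cup V^-$, and let $a_v\ge1$ be the size of the jump at $v$. The point $v$ is an endpoint of exactly $a_v$ components of the sets $\{f\ge s\}$, so the $a_v$ add up to $m$ over each of $V^+$ and $V^-$. A \emph{cell} is a pair $e=(u_e,d_e)\in V^+\times V^-$, and $I_e$ is the arc from $u_e$ to $d_e$. There are at most $m^2$ cells. For a nonnegative integer matrix $X=(X_e)$, put
\[
H(X):=\sum_eX_e\mathbf 1_{I_e}.
\]
We call $X$ a \emph{table} if its row and column sums are the numbers $a_v$. Fix $o\notin V$ with $f(o)=\bar f_*$, and define
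\[
w(X):=H(X)(o),\qquad T_k:=\#\{\text{tables }X:\ w(X)=k\}.
\]

\begin{Lemma}\label{l-tables}
The following statements hold.
\begin{itemize}
\item[(i)] Every table satisfies $H(X)=f-\bar f_*+w(X)$. There are at most $m!$ tables.
\item[(ii)] $D_n=T_{\bar f^*+\tau-n}$ for $n\ge m$, and $D_n=0$ for $n<m$. If all jumps have size one, every maximal decomposition is robust; otherwise none is.
\item[(iii)] Transposition is a bijection from the tables of $f$ to those of $\bar f^*-f$, and it replaces $w$ by $\tau-w$. Moreover, $0\le w\le\tau$ and $T_0,T_\tau\ge1$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The functions $H(X)$ and $f$ have the same jumps, and their constant difference is read off at $o$. Every table arises from a bijection between $m$ beginnings and $m$ ends.

(ii) In a maximal decomposition, the number of arcs beginning at a point minus the number ending there is the signed jump of $f$, and one of these two numbers is zero. Hence the arcs are among the $I_e$ and their multiplicities form a table $X$. By~(i), the other signals are $\bar f_*-w(X)$ copies of $S^1$. Conversely, every table with $w(X)\le\bar f_*$ gives a maximal decomposition with $m+\bar f_*-w(X)$ signals. The last assertion holds because exactly $a_v$ arcs have the endpoint $v$.

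(iii) Replacing every arc by the closure of its complement transposes $X$ and turns $H(X)$ into $m-H(X)=(\bar f^*-f)+\tau-w(X)$. This proves the first assertion, and with it $w\le\tau$. The components of the sets $\{f\ge s\}$, $s>\bar f_*$, give a table with $w=0$. The same construction for $\bar f^*-f$ gives $T_\tau\ge1$.
\end{proof}

\section{Exact counts of decompositions}\label{s-exact}

Call a piecewise constant $g:S^1\to\N$ \emph{subordinate} if it jumps up only in $V^+$ and down only in $V^-$. Write $a_v(g)\ge0$ for its jump sizes, $m(g)$ for their sum over $V^+$, $g_*$ for its minimum, and $g(d^-)$ for its value just before $d$. Define
\begin{equation}\label{e-L}
L(g):=\frac1{\prod_{u\in V^+}a_u(g)!}\sum_{c=0}^{g_*}(-1)^c\binom{m(g)+1}{c}\prod_{d\in V^-}\binom{g(d^-)-c}{a_d(g)} .
\end{equation}
The next lemma is the factorization argument of~\cite{GJW} in the language of arcs.

\begin{Lemma}\label{l-rook}
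For subordinate $g$ we have $L(g)=\sum_X1/\prod_eX_e!$, where $X$ runs over the nonnegative integer matrices with $H(X)=g$.
\end{Lemma}

\begin{proof}
If $g$ is constant, both sides are $1$ for $g=0$ and $0$ otherwise. So let $\nu:=m(g)>0$, and cut the circle at a point outside $V$ where $g=g_*$. Place $a_v(g)$ distinguishable tokens at each $v$, called starts on $V^+$ and ends on $V^-$. Call a start--end pair \emph{forward} if its start comes first. Let $b_k$ be the number of bijections between starts and ends with exactly $k$ pairs that are not forward. The arcs of such a bijection add up to $g-g_*+k$. Each matrix with margins $a_v(g)$ arises from $\prod_va_v(g)!/\prod_eX_e!$ bijections. Thus we must show that $b_{g_*}=L(g)\prod_va_v(g)!$.

For $x\in\N$, let $R(x)$ count the injections that assign to each end either a start preceding it or one of $x$ extra symbols. Treating the ends in order gives
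\[
R(x)=\prod_{d\in V^-}a_d(g)!\binom{x+g(d^-)-g_*}{a_d(g)},
\]
since the starts before $d$ outnumber the ends before $d$ by $g(d^-)-g_*$. Let $r_j$ be the number of sets of $j$ disjoint forward pairs. Extending such sets to bijections shows that $r_j(\nu-j)!=\sum_kb_k\binom{\nu-k}j$. By Vandermonde's identity,
\[
R(x)=\sum_jr_j(\nu-j)!\binom x{\nu-j}=\sum_kb_k\binom{x+\nu-k}{\nu}.
\]
Hence $\sum_kb_kt^k=(1-t)^{\nu+1}\sum_{x\ge0}R(x)t^x$, and we take the coefficient of $t^{g_*}$.
\end{proof}

\begin{Theorem}\label{t-robust}
Suppose that $f$ has a robust decomposition, and let $\Pi(j):=\prod_{s=\bar f_*+1}^{\bar f^*}(s-j)^{\tau_s+1}$. For $0\le c\le\bar f_*$, the number of robust decompositions with $m+c$ signals and the total number of robust decompositions are
\[
D_{m+c}=\sum_{j=0}^{\bar f_*-c}(-1)^j\binom{m+1}j\Pi(c+j),\qquad
D=\sum_{j=0}^{\bar f_*}(-1)^j\binom mj\Pi(j).
\]
Moreover, $D=m!$ if and only if $\bar f_*\ge\tau$.
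\end{Theorem}

\begin{proof}
All jumps have size one, so the tables are the $m!$ permutation matrices and $D_{m+c}=L(f-c)$. Exactly $\tau_s+1$ points $d\in V^-$ have $f(d^-)=s$, which gives the first formula. The second follows by summing over $c$, since $\sum_{i=0}^j(-1)^i\binom{m+1}i=(-1)^j\binom mj$. Finally, $D$ counts the tables with $w\le\bar f_*$, and the maximum of $w$ is $\tau$.
\end{proof}

\begin{Example}
The function in \cite[Example~3]{KL} has successive values $[3,4,3,4,5,4,3,4,5,4]$. Here $m=5$, $\tau=3$ and $\Pi(j)=(4-j)^3(5-j)^2$. Its $120$ robust decompositions split as $(D_5,D_6,D_7,D_8)=(8,60,48,4)$. In particular, eight of them use no copy of $S^1$, which corrects the uniqueness remark at the end of \cite[Section~4.1]{KL}. The functions $f-1$, $f-2$ and $f-3$ violate the condition $\bar f_*\ge\tau$. They have $112$, $52$ and $4$ robust decompositions.
\end{Example}

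We now allow jumps of any size. Let $J:=\min\{\max_{V^+}a_u,\max_{V^-}a_d\}$, which bounds every entry of a table.

\begin{Theorem}\label{t-exact}
For every $f$ and every $0\le c\le\bar f_*$,
\begin{equation}\label{e-exact}
D_{m+c}=\sum_{g_1+2g_2+\dots+Jg_J=f-c}\ \prod_{r=1}^Jr^{-m(g_r)}L(g_r),
\end{equation}
where $g_1,\dots,g_J$ run over subordinate functions and $L$ is given by~\eqref{e-L}.
\end{Theorem}

\begin{proof}
Counting the permutations of $y\le J$ objects by cycle type gives
\[
1=\sum_{y_1+2y_2+\dots+Jy_J=y}\ \prod_r\frac1{r^{y_r}y_r!}.
\]
Apply this to every entry of every matrix with $H(X)=f-c$. Then $D_{m+c}$ becomes the sum of $\prod_{r,e}r^{-X^{(r)}_e}/X^{(r)}_e!$ over all tuples of nonnegative integer matrices with $\sum_rrH(X^{(r)})=f-c$. Group the terms according to the subordinate functions $g_r=H(X^{(r)})$, note that $\sum_eX^{(r)}_e=m(g_r)$, and use Lemma~\ref{l-rook}.
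\end{proof}

The sum~\eqref{e-exact} can have exponentially many terms, and it says little about how $D_n$ varies with $n$. The rest of the paper addresses both points. The following example shows what has to be overcome.

\begin{Example}\label{x-euler}
Let $f$ alternate between two consecutive values, with $m$ upward jumps. Then the $T_k$ are the Eulerian numbers, with $T_0=1$ and $T_1=2^m-m-1$. To make small values of $w$ likely by weighting a table with $t^{w(X)}$, we must therefore allow exponentially small $t$. For $m=3$, the tables with $w=0$ and $w=2$ differ by a single cycle, so they are adjacent vertices of the polytope of doubly stochastic matrices. Their midpoint is a nonintegral vertex of the slice $w=1$.
\end{Example}

\section{Comparison of neighboring margins}\label{s-compare}

We write $\delta_v$ and $\delta_e$ for the unit vectors indexed by a point $v\in V$ and by a cell $e$. Let $F$ be any set of cells, with weights $\lambda_e>0$. For $Y\in\mathcal Y:=\{0,\dots,m\}^F$ and $\beta\in\Z^V$, put
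\[
\partial Y:=\sum_eY_e(\delta_{u_e}-\delta_{d_e}),\qquad
\lambda^Y:=\prod_e\lambda_e^{Y_e},\qquad
Z(\beta):=\sum_{\partial Y=\beta}\lambda^Y .
\]
If $Z(\beta)>0$, let $\langle\varphi\rangle_\beta$ be the average of a function $\varphi$ over $\{Y:\partial Y=\beta\}$ with weights $\lambda^Y$.

The next lemma adapts the transport argument for uniform tables in~\cite{OA1}, which builds on the Lorentzian viewpoint of~\cite{BH}. In particular, the softened margins, the second-difference estimate and its quadratic multiplier come from~\cite{OA1}. We need arbitrary weights and a separate coefficient for each cell, so we give a full proof.

\begin{Lemma}\label{l-transport}
Let $\gamma\in\Z^V$, $u\in V^+$ and $d\in V^-$.
\begin{itemize}
\item[(i)] The sequence $Z(\gamma-y(\delta_u-\delta_d))$, $0\le y\le m$, is unimodal.
\item[(ii)] If $Z(\gamma+\delta_u)$ and $Z(\gamma+\delta_d)$ are positive, then every $\varphi:\mathcal Y\to\mathbb R$ satisfies
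\[
\big(\langle\varphi\rangle_{\gamma+\delta_u}-\langle\varphi\rangle_{\gamma+\delta_d}\big)^2
\le m^4\sum_{e\in F}\frac{\lambda_eZ(\gamma+\delta_u+\delta_d-\delta_{u_e})}{Z(\gamma+\delta_u)Z(\gamma+\delta_d)}\,\mathcal E_e,
\]
where
\[
\mathcal E_e:=\sum_{\partial Y=\gamma+\delta_{d_e},\ Y_e<m}\lambda^Y\big(\varphi(Y+\delta_e)-\varphi(Y)\big)^2 .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Fix $0<\sigma<1$. On real Laurent polynomials in variables $z_v$, $v\in V$, define a linear functional by $\Phi(z^\alpha):=\sigma^{\|\gamma+\alpha\|_1}$. Put $x_e:=\lambda_ez_{d_e}/z_{u_e}$, $x^Y:=\prod_ex_e^{Y_e}$ and $G:=\sum_{Y\in\mathcal Y}x^Y$. As $\sigma\to0$,
\begin{equation}\label{e-limit}
\Phi(z^\alpha x^Y)\to\lambda^Y\mathbf 1[\partial Y=\gamma+\alpha],\qquad \Phi(z^\alpha G)\to Z(\gamma+\alpha).
\end{equation}
Write $P\preceq Q$ if $Q-P$ has nonnegative coefficients. This implies $\Phi(P)\le\Phi(Q)$, and it is preserved under multiplication by a Laurent polynomial with nonnegative coefficients. Let
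\[
\ell:=\frac{z_u}{\Phi(z_uG)}-\frac{z_d}{\Phi(z_dG)},\qquad\text{so that}\quad\Phi(\ell G)=0 .
\]

\emph{Step 1: a linear form for each prefix.} Order $F$. For an assignment $\xi$ of values to an initial segment of $F$, let $G_\xi$ be the sum of $x^Y$ over all $Y$ extending $\xi$. Starting with $\ell_\emptyset=\ell$, we construct linear forms $\ell_\xi$ such that
\begin{equation}\label{e-balance}
\Phi(\ell_\xi G_\xi)=0 .
\end{equation}
Given $\ell_\xi$, let $e$ be the next cell, and abbreviate $x=x_e$, $z=z_{d_e}$. Then $G_{\xi,y}=x^yG_{\xi,0}$. For $-1\le y\le m$ set
\[
W_y:=\Phi(zx^yG_{\xi,0})>0,\qquad \eta_y:=\frac1{W_y}\sum_{j=0}^y\Phi(\ell_\xi G_{\xi,j}),
\]
so that $\eta_{-1}=\eta_m=0$. For $0\le y\le m$ set
\[
\kappa_y:=\eta_y-\eta_{y-1}/x,\qquad \ell_{\xi,y}:=\ell_\xi-z\kappa_y .
\]
This is a linear form because $z/x=z_{u_e}/\lambda_e$. It satisfies~\eqref{e-balance} because
\[
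\Phi(z\kappa_yG_{\xi,y})=\eta_yW_y-\eta_{y-1}W_{y-1}=\Phi(\ell_\xi G_{\xi,y}).
\]
Collecting powers of $x$ in sums over $0\le y\le m$ gives $\sum x^y\kappa_y=0$ and $\sum x^y\kappa_y^2=\sum x^{y-1}(\eta_y-\eta_{y-1})^2$. Therefore
\begin{equation}\label{e-square}
\ell_\xi^2\sum_{y=0}^mx^y\preceq\sum_{y=0}^m\ell_{\xi,y}^2\,x^y .
\end{equation}

\emph{Step 2: a sign condition.} We claim that for every prefix $\xi$ and every $v\in V$,
\begin{equation}\label{e-sign}
\Phi(\ell_\xi^2G_\xi/z_v)\le0 .
\end{equation}
By~\eqref{e-square}, it suffices to treat complete assignments $\xi$, for which $G_\xi$ is a monomial. On monomials $\Phi$ is a product over the coordinates, and $j\mapsto\sigma^{|j|}$ is log-concave. Hence there are $s_a>0$ and $0\le\theta_a\le s_a^2$ with
\[
\Phi(z_az_bG_\xi/z_v)=s_as_b-\theta_a\mathbf 1[a=b]\qquad(a,b\in V).
\]
Write $\ell_\xi=\sum_al_az_a$ and $S=\sum_al_as_a$. Equation~\eqref{e-balance} says that $s_vS=\theta_vl_v$, whence $S^2\le\theta_vl_v^2$. The left side of~\eqref{e-sign} is $S^2-\sum_a\theta_al_a^2\le0$, as claimed.

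For $\xi=\emptyset$ and $v=u$, inequality~\eqref{e-sign} becomes $\Phi(z_uG)\,\Phi(z_d^2G/z_u)\le\Phi(z_dG)^2$. This holds for every $\gamma$, so the positive sequence $\Phi((z_d/z_u)^yG)$ is log-concave in $y$, hence unimodal. A limit of unimodal sequences of fixed length is unimodal, and (i) follows from~\eqref{e-limit}.

\emph{Step 3: the size of the numbers $\eta_y$.} Return to the notation of Step~1, and put $A_y:=W_y\eta_y^2$. For $0\le y<m$, expanding $\ell_\xi=\ell_{\xi,y}+z\kappa_y$ gives
\[
\frac xz\,\ell_\xi^2G_{\xi,y}
=\frac{\lambda_e}{z_{u_e}}\,\ell_{\xi,y}^2G_{\xi,y}
+2(\eta_yx-\eta_{y-1})\ell_{\xi,y}G_{\xi,y}
+zx\kappa_y^2G_{\xi,y}.
\]
Apply $\Phi$. The first term on the right is nonpositive by~\eqref{e-sign}. By~\eqref{e-balance} for the prefixes $(\xi,y)$ and $(\xi,y+1)$, the second is
\[
2\eta_y\Phi\big(z(\kappa_{y+1}-\kappa_y)G_{\xi,y+1}\big)
=2\eta_y\big[(\eta_{y+1}-\eta_y)W_{y+1}-(\eta_y-\eta_{y-1})W_y\big].
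\]
The third is $\eta_y^2W_{y+1}-2\eta_y\eta_{y-1}W_y+\eta_{y-1}^2W_{y-1}$. Adding, and using $2\eta_y\eta_{y+1}-\eta_y^2\le\eta_{y+1}^2$, we obtain
\[
\lambda_e\Phi(\ell_\xi^2G_{\xi,y}/z_{u_e})\le A_{y+1}-2A_y+A_{y-1}.
\]
Multiply by $\mu_y:=(y+1)(m-y)$ and sum over $0\le y<m$. Both $\mu_y$ and $A_y$ vanish at $y=-1$ and $y=m$, and the second difference of $\mu$ is $-2$. Summation by parts yields
\[
2\sum_yA_y\le-\lambda_e\Phi\Big(\frac{\ell_\xi^2G_{\xi,0}}{z_{u_e}}\sum_y\mu_yx^y\Big).
\]
Now sum over all assignments $\xi$ to the cells before $e$. We have
\[
\ell^2\sum_\xi G_{\xi,0}\preceq\sum_\xi\ell_\xi^2G_{\xi,0},\qquad
-\ell^2\preceq\frac{2z_uz_d}{\Phi(z_uG)\Phi(z_dG)},\qquad
\sum_\xi G_{\xi,0}\sum_y\mu_yx^y\preceq m^2G .
\]
The first relation follows by repeated use of~\eqref{e-square}, and the last from $\mu_y\le m^2$. Consequently
\begin{equation}\label{e-energy}
\sum_\xi\sum_yA_y\le m^2\,\frac{\lambda_e\Phi(z_uz_dG/z_{u_e})}{\Phi(z_uG)\Phi(z_dG)} .
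\end{equation}

\emph{Step 4: conclusion.} For $Y\in\mathcal Y$, let $\eta_e(Y)$ be the number $\eta_{Y_e}$ attached to the prefix of $Y$ before $e$, and interpret $\eta_e(Y-\delta_e)$ as $0$ if $Y_e=0$. By construction,
\[
\ell=\ell_Y+\sum_ez_{d_e}\big(\eta_e(Y)-\eta_e(Y-\delta_e)/x_e\big).
\]
Multiply by $\varphi(Y)x^Y$, apply $\Phi$ and sum over $Y$. By~\eqref{e-balance},
\[
\sum_Y\varphi(Y)\Phi(\ell x^Y)=\sum_e\sum_{Y:\,Y_e<m}\eta_e(Y)\,\Phi(z_{d_e}x^Y)\big(\varphi(Y)-\varphi(Y+\delta_e)\big).
\]
The quantity $\sum_Y\eta_e(Y)^2\Phi(z_{d_e}x^Y)$ is the left side of~\eqref{e-energy}. Apply the Cauchy--Schwarz inequality to the outer sum, which has at most $m^2$ terms, and then to each inner sum. Letting $\sigma\to0$ and using~\eqref{e-limit} gives~(ii).
\end{proof}

\section{Distribution of the number of signals}\label{s-shape}

For $t>0$, let $\pi_t$ be the probability distribution on tables that is proportional to $t^{w(X)}$. We show that $w$ cannot have substantial mass on both sides of a value without having mass at that value. In view of Example~\ref{x-euler}, we cannot afford to lose even one factor of $t$.

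As in~\cite{OA1}, we reveal a table row by row, and correct faulty margins by adding one arc. Such an arc could cost a factor $t$. Two features of the circle prevent the loss. First, moving the base point $o$ does not change $\pi_t$, so we can place it just before the row being revealed. Second, the only cells that then affect the count at the base point have weight $t$, and their factor $\lambda_e$ in Lemma~\ref{l-transport} pays for the correction.

\begin{Proposition}\label{p-noskip}
For every $0<t\le1$ and every integer $k$,
\begin{equation}\label{e-noskip}
\pi_t(w\le k)\,\pi_t(w>k)\le m^{10}\,\pi_t(w=k).
\end{equation}
\end{Proposition}

\begin{proof}
The left side is the variance of $\psi:=\mathbf 1[w\le k]$. Order the cells row by row. For a cell $e_0$, let $\xi$ run over the assignments to the earlier cells, and let $p_{\xi,y}$ be the probability that $X$ extends $\xi$ and $X_{e_0}=y$. Let $\psi_\xi$ and $\psi_{\xi,y}$ be the corresponding conditional means; terms of probability zero are omitted. By orthogonality of martingale increments, the variance is the sum over $e_0$ of
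\[
\Delta(e_0):=\sum_{\xi,y}p_{\xi,y}(\psi_{\xi,y}-\psi_\xi)^2 .
\]
It suffices to prove that $\Delta(e_0)\le m^8\pi_t(w=k)$ for a fixed $e_0=(u,d)$.

Choose a point $o'\notin V$ just before $u$, with no point of $V$ between them. Let $B:=\{e:o'\in I_e\}$. \emph{No cell of row $u$ belongs to $B$.} For any array indexed by cells, let $w'$ be the sum of its entries in $B$. By Lemma~\ref{l-tables}(i), $w'=w+f(o')-\bar f_*$ on tables. Put $k':=k+f(o')-\bar f_*$, and let $\lambda_e=t$ on $B$ and $\lambda_e=1$ elsewhere. Then $\pi_t(X)=\lambda^X/\mathcal Z$ for a constant $\mathcal Z$.

We use Lemma~\ref{l-transport} with $F$ the set of cells after $e_0$ and
\[
\gamma:=\sum_{v\in V^+}a_v\delta_v-\sum_{v\in V^-}a_v\delta_v-\partial\xi-y(\delta_u-\delta_d)-\delta_u,\qquad
\varphi(Y):=\mathbf 1[w'(\xi)+w'(Y)\le k'].
\]
An array $Y$ completes $(\xi,y)$ to a table exactly when $\partial Y=\gamma+\delta_u$, and it completes $(\xi,y+1)$ exactly when $\partial Y=\gamma+\delta_d$. Since $e_0\notin B$,
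\begin{align*}
p_{\xi,y}&=\lambda^\xi Z(\gamma+\delta_u)/\mathcal Z,&\psi_{\xi,y}&=\langle\varphi\rangle_{\gamma+\delta_u},\\
p_{\xi,y+1}&=\lambda^\xi Z(\gamma+\delta_d)/\mathcal Z,&\psi_{\xi,y+1}&=\langle\varphi\rangle_{\gamma+\delta_d}.
\end{align*}

By Lemma~\ref{l-transport}(i), $p_{\xi,y}$ is unimodal in $y$. Let $y_0$ be a mode. Replacing $\psi_\xi$ by $\psi_{\xi,y_0}$ can only increase $\Delta(e_0)$. Write $\psi_{\xi,y}-\psi_{\xi,y_0}$ as a sum of at most $m$ consecutive differences and apply Cauchy--Schwarz. Every index between $y$ and $y_0$ has probability at least $p_{\xi,y}$, and each consecutive difference is used by at most $m$ values of $y$. Hence
\begin{equation}\label{e-path}
\Delta(e_0)\le m^2\sum_{\xi,y}p_{\xi,y+1}(\psi_{\xi,y+1}-\psi_{\xi,y})^2,
\end{equation}
the sum being over the pairs with $p_{\xi,y}\,p_{\xi,y+1}>0$.

We now bound the terms in Lemma~\ref{l-transport}(ii). If $e\notin B$, then $\mathcal E_e=0$. Let $e\in F\cap B$. Then row $u_e$ comes strictly after row $u$, so the cell $(u_e,d)$ lies in $F$. Adding one to this cell maps the arrays with $\partial Y=\gamma+\delta_u+\delta_d-\delta_{u_e}$ injectively to arrays with $\partial Y=\gamma+\delta_u$. The latter are parts of tables, so their entries are at most $m$. The weight is multiplied by $\lambda_{(u_e,d)}\ge t=\lambda_e$. Thus
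\[
\lambda_eZ(\gamma+\delta_u+\delta_d-\delta_{u_e})\le Z(\gamma+\delta_u),
\]
and Lemma~\ref{l-transport}(ii) gives
\begin{equation}\label{e-step}
p_{\xi,y+1}(\psi_{\xi,y+1}-\psi_{\xi,y})^2\le m^4\sum_{e\in F\cap B}\frac{\lambda^\xi\mathcal E_e}{\mathcal Z}.
\end{equation}

An array $Y$ contributes to $\mathcal E_e$ only if $\partial Y=\gamma+\delta_{d_e}$ and $w'(\xi)+w'(Y)=k'$, and its contribution is then $\lambda^Y$. Add one to the cell $(u,d_e)$ of the matrix $(\xi,y,Y)$. The result is a table. Because $(u,d_e)\notin B$, this table has weight $\lambda^\xi\lambda^Y$ and satisfies $w'=k'$, that is, $w=k$. For fixed $e$ it determines $(\xi,y,Y)$. Therefore
\begin{equation}\label{e-repair}
\sum_{\xi,y}\frac{\lambda^\xi\mathcal E_e}{\mathcal Z}\le\pi_t(w=k).
\end{equation}
There are at most $m^2$ cells $e$, so \eqref{e-path}--\eqref{e-repair} give $\Delta(e_0)\le m^8\pi_t(w=k)$.
\end{proof}

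\begin{Theorem}\label{t-shape}
For every $f$ and every integer $0\le k\le\tau$ there is a $t\in[1/m!,\,m!]$ such that
\[
\pi_t(w=k)\ge\frac1{5m^{10}} .
\]
Consequently, on the range $\max\{\bar f^*,m\}\le n\le\bar f^*+\tau$ there is a positive log-concave sequence $\widehat D_n$ with
\[
D_n\le\widehat D_n\le5m^{10}D_n .
\]
Outside this range, $D_n=0$.
\end{Theorem}

\begin{proof}
Applying~\eqref{e-noskip} to $\bar f^*-f$ and using Lemma~\ref{l-tables}(iii), we get
\begin{equation}\label{e-mirror}
\pi_t(w\ge k)\,\pi_t(w<k)\le m^{10}\pi_t(w=k)\qquad(t\ge1).
\end{equation}
Suppose first that $\pi_1(w\le k)\le1/2$. At $t=1/m!$, the tables with $w\ge1$ have total weight less than $1\le T_0$, so $\pi_t(w\le k)>1/2$. By continuity, $\pi_t(w\le k)=1/2$ for some $t\in[1/m!,1]$, and~\eqref{e-noskip} gives $\pi_t(w=k)\ge1/(4m^{10})$. The case $\pi_1(w\ge k)\le1/2$ is symmetric, by~\eqref{e-mirror} and $T_\tau\ge1$. In the remaining case take $t=1$. Then \eqref{e-noskip} and~\eqref{e-mirror} bound each of $\pi_1(w>k)$ and $\pi_1(w<k)$ by $2m^{10}\pi_1(w=k)$, so $1\le(1+4m^{10})\pi_1(w=k)$.

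Now put $\widehat T_k:=\inf_{t>0}\sum_jT_jt^{j-k}$. We have shown that $1\le T_k\le\widehat T_k\le5m^{10}T_k$ for $0\le k\le\tau$. The function $\log\widehat T_k$ is an infimum of affine functions of $k$, hence concave. The assertions about $D_n$ follow from Lemma~\ref{l-tables}.
\end{proof}

In particular, every $n$ in the stated range occurs, as asserted in \cite[Proposition~6.2]{KL}.

\begin{Remark}
When all jumps have size one, $\sum_kT_kt^k$ is the hit polynomial of a Ferrers board. Such polynomials have only real zeros~\cite{HOW}, so $D_n$ itself is then log-concave. For larger jumps the zeros need not be real: the values $[2,4,2,4]$ give $1+t+t^2$. We do not know whether $D_n$ is log-concave for every $f$.
\end{Remark}

\section{Generating and counting maximal decompositions}\label{s-generate}

This section relies on the following result from a recent preprint. The preceding sections are independent of it.

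\begin{Theorem}[{\cite[Theorem~1.1]{OA2}}]\label{t-OA}
There is a randomized algorithm which, given row sums, column sums, an upper bound (possibly zero) for each entry, and rational $\eps,\zeta\in(0,1)$, returns the number of nonnegative integer matrices satisfying these constraints up to a factor $1\pm\eps$, with probability at least $1-\zeta$. Its running time is polynomial in the binary input length, $1/\eps$ and $\log(1/\zeta)$.
\end{Theorem}

This also counts the integer flows in a loopless directed multigraph with given capacities and net outflows. Indeed, take a column for each node and a row for each edge. Put the flow on the edge in the column of its tail, its unused capacity in the column of its head, and zeros elsewhere. Each row sum is then a capacity, and each column sum is the net outflow of a node plus the total capacity entering it.

\begin{Theorem}\label{t-algorithm}
There are randomized algorithms which, given the successive values of any $f$, an integer $n$ and rational $\eps,\zeta\in(0,1)$, do the following.
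\begin{itemize}
\item[(i)] Compute $D_n$, or $D$, up to a factor $1\pm\eps$ with probability at least $1-\zeta$.
\item[(ii)] Generate a maximal decomposition, or one with exactly $n$ signals if $D_n>0$, from a distribution within total variation distance $\eps$ of the uniform one. (Copies of $S^1$ are reported by their number.)
\end{itemize}
The running time is polynomial in $m$, the input length, $1/\eps$ and $\log(1/\zeta)$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{l-tables}, it suffices to estimate $T_k$ and to generate a table with $w=k$, for $0\le k\le\tau$. For the statements without a prescribed $n$, we add the estimates over $k\le\min\{\bar f_*,\tau\}$, or choose $k$ in proportion to them.

Let $M:=m^4$. A \emph{tilt} is a pair $(C,K)$, where $C$ is either $\{e:o\in I_e\}$ or its complement, and $K\in\{0,\dots,m^6\}$. The sum $s(X):=\sum_{e\in C}X_e$ equals $w(X)$ or $m-w(X)$; let $s_k$ be its value when $w=k$. Put
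\[
\Omega(X):=\prod_{e\in C}\Big(1+\frac{X_e}M\Big)^K,\qquad
Z_\Omega:=\sum_{\text{tables }X}\Omega(X),\qquad
\omega:=\Big(1+\frac{s_k}M\Big)^K .
\]
Then $\omega\le\Omega(X)$ whenever $w(X)=k$. Consider the following trial.

\noindent\textbf{Procedure 1}
\begin{enumerate}
\item Draw a table $X$ with probability $\Omega(X)/Z_\Omega$.
\item If $w(X)\ne k$, reject it. Otherwise accept it with probability $\omega/\Omega(X)$.
\end{enumerate}
An accepted table is uniform among those with $w=k$, and the probability of acceptance is
\begin{equation}\label{e-accept}
q=T_k\,\omega/Z_\Omega .
\end{equation}

We claim that some tilt has $q\ge q_0:=1/(40m^{10})$. Take $t$ from Theorem~\ref{t-shape}, and let $\theta:=|\log t|\le m^2$. Choose $C$ so that $\pi_t(X)$ is proportional to $\exp(\theta s(X))$, and let $K:=\lfloor\theta M\rfloor$. From $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$ we get
\[
\log\Omega(X)\le\theta s(X),\qquad
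\log\omega\ge\theta s_k-\frac mM-\frac{Km^2}{2M^2}\ge\theta s_k-2 .
\]
Hence $q\ge\exp(-2)\,\pi_t(w=k)\ge q_0$.

Next we express $Z_\Omega$ as a number of flows. Give each $u\in V^+$ net outflow $a_u$, and each $d\in V^-$ net outflow $-a_d$. For $e\notin C$, join $u_e$ to $d_e$ by one edge. For $e\in C$, join them by a chain
\[
u_e\to v_0\rightrightarrows v_1\rightrightarrows\cdots\rightrightarrows v_K\to d_e
\]
through new nodes, with $K$ double edges. The new nodes have net outflow zero, except that we add $M-1$ at $v_0$ and subtract $M-1$ at $v_K$. All capacities are $M+m$. If the first edge carries $X_e$, then so does the last, and each double edge carries $X_e+M-1$ in one of $X_e+M$ ways. The number of flows is therefore $M^{K\#C}Z_\Omega$.

This network has size polynomial in $m$, so Theorem~\ref{t-OA} estimates $Z_\Omega$. It also estimates the part of $Z_\Omega$ in which some entries are prescribed: we delete those cells, adjust the outflows and multiply by their known weights. We can thus carry out step~1 one entry at a time, choosing among at most $m+1$ values in proportion to such estimates, as in~\cite{JVV}. There are at most $m^2$ entries. Estimates with relative error $O(\eps'/m^2)$ and failure probability $O(\eps'/m^3)$ therefore implement a trial within total variation distance $\eps'$, in time polynomial in $m$ and $1/\eps'$.

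Take $\eps'=\eps q_0/20$. For each of the $2(m^6+1)$ tilts, estimate $q$ within $\eps q_0/10$ by repeated trials. By Hoeffding's inequality, polynomially many trials make all these estimates correct with probability at least $1-\zeta/2$. Keep the tilt with the largest estimate. It has $q\ge4q_0/5$, so its estimate has relative error at most $\eps/8$. Estimating $Z_\Omega$ to the same relative error, with failure probability $\zeta/2$, and solving~\eqref{e-accept} for $T_k$ proves~(i).

For (ii), select a tilt in the same way with $\zeta=\eps/4$, and repeat Procedure~1 until a table is accepted, stopping after $R:=\lceil2q_0^{-1}\log(4/\eps)\rceil$ trials. If $q\ge4q_0/5$, exact trials would all be rejected with probability at most $\eps/4$. Implementing each trial within distance $\eps/(4R)$ keeps the total error, including the probability of failure, below $\eps$.
\end{proof}

The last two theorems have a consequence that does not mention signals. Call a set of matrix positions a \emph{staircase} if its rows, viewed as sets of columns, are totally ordered by inclusion. Rectangular blocks and the part of a matrix above the diagonal are examples.

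\begin{Corollary}
Fix positive row and column sums with total $m$, and a staircase $B$. The number of nonnegative integer matrices with these margins and with sum $k$ over $B$ is, as a function of $k$, supported on an interval and within a factor $5m^{10}$ of a log-concave sequence. These matrices can be counted approximately and generated almost uniformly, with the guarantees of Theorem~\ref{t-algorithm}.
\end{Corollary}

\begin{proof}
Since the rows of $B$ are nested, we can place the rows and columns on a line so that $(u,d)\in B$ exactly when $d$ precedes $u$. Close the line into a circle at a point $o'$, and take $f$ with the given margins as its jumps. Then $B=\{e:o'\in I_e\}$, and by Lemma~\ref{l-tables}(i) the sum over $B$ equals $w+f(o')-\bar f_*$. Adding a constant to $f$, we may assume $\bar f_*\ge\tau$, and Theorems~\ref{t-shape} and~\ref{t-algorithm} apply.
\end{proof}

\end{document}
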